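# REGULARIZING NON-COERCIVE CONVEX FUNCTIONS: THE LIMITS OF ULAM STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Théra determined the convex functions whose ε-approximate minima are Ulam stable along every Attouch-Wets convergent sequence. We ask what happens along the sequences that a regularizing technique actually produces. The objective $f$ is proper, lower semicontinuous, convex and bounded below on a real Banach space $X$, and the regularized and original problems have the same tolerance ε. We characterize stability along all nondecreasing approximations, along all nonincreasing ones, and along Tikhonov regularization. Tikhonov regularization is stable whenever $\inf_{\|x\|\le R}f-\inf_X f$ is $o(1/R)$, and $O(1/R)$ suffices in finite dimension. If $\dim X\ge2$, these rates are sharp, and no vanishing sequence of nonconstant convex penalties chosen independently of $f$ improves on them. In the same dimensions, no technique that yields coercive functions, depends continuously on $f$ and recovers $\inf_X f$ is stable for every $f$.

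*Mathematics Subject Classification.* 49J53, 49K40, 90C25.

*Key words and phrases.* Ulam stability, approximate minima, Attouch-Wets convergence, Tikhonov regularization, robust regularization.

## 1. Statement of the problem

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $B$ and dual $X^*$. We write $\Gamma_b(X)$ for the set of proper lower semicontinuous convex functions on $X$ that are bounded below. Such a function is *coercive* if its sublevel sets $[f\le\lambda]$ are bounded. For $\varepsilon>0$ and $C,D\subset X$, put
$$\mathfrak A_\varepsilon(f)=[f\le \inf\nolimits_X f+\varepsilon],\qquad e(C,D)=\sup_{x\in C}\operatorname{dist}(x,D).$$
The notation $f_n\to f$ means Attouch-Wets convergence: the distance functions to the epigraphs converge uniformly on bounded subsets of $X\times\mathbb R$.

### 1.1. Ulam stability along a given sequence

A sequence $(f_n)\subset\Gamma_b(X)$ is called *stable at $f$* if
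$$e(\mathfrak A_\varepsilon(f_n),\mathfrak A_\varepsilon(f))\to0\qquad\forall\varepsilon>0.\tag{1}$$
The same term is used for families with a real parameter. Our starting point is the following result [8, Theorem 1 and Proposition 4].

**Theorem (Ernst and Théra).** *Every sequence $f_n\to f$ in $\Gamma_b(X)$ is stable at $f$ if and only if the sublevel sets of $f$ have bounded boundaries. This happens exactly when $f$ is coercive, $f$ is constant, or $\dim X=1$.*

The motivation in [8] is the practice of replacing $f$ by regular functions $f_n$, usually coercive ones, and minimizing these up to an error ε. However, the sequence used there to destroy stability is tailored to $f$, by attaching a distant low point to a truncated epigraph. The theorem therefore leaves the following question open.

*For which functions does a given regularizing technique satisfy (1), and can a technique that produces coercive functions satisfy it for all of them?*

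### 1.2. Earlier results

Moreau's theorem on the approximate subdifferential [10] gives (1) for linear perturbations of a coercive function. The work of Beer and Lucchetti [5] covers arbitrary Attouch-Wets perturbations of such a function. Attouch and Wets [2] obtained Lipschitz estimates for the parts of the approximate minima that lie in a fixed ball. The classical convergence theory of Tikhonov regularization [1] concerns the selection of an existing minimizer, and the recent semicontinuity result [6] assumes local boundedness of the minimizers. In contrast, we compare entire unbounded sets, and the infimum need not be attained.

We also use a notion of Auslander and Crouzeix [3]: $f$ is *well behaved* if $x_n^*\in\partial f(x_n)$ and $\|x_n^*\|\to0$ imply $f(x_n)\to\inf_X f$. Its equivalence with global error bounds is known; see [4].

### 1.3. Scope and plan of the article

Section 2 treats approximations from below (Theorem 1) and from above (Proposition 1), together with the four techniques listed in [8]. Three of these are always stable. The fourth, robust regularization, is stable at every function with a point of continuity exactly when $\dim X\le2$ (Proposition 2).

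To obtain coercivity one ordinarily adds a penalty. The relevant quantity is then
$$\varphi_f(R)=\inf_{RB}f-\inf_X f .$$
Section 3 characterizes the stability of Tikhonov regularization by comparing the subgradients of $f$ with $\varphi_f$ (Theorem 2). It follows that $\varphi_f(R)=o(1/R)$ is sufficient, and so is $O(1/R)$ in finite dimension.

Section 4 assumes $\dim X\ge2$. Theorem 3 shows that every continuous coercive technique that recovers the infimum fails for some $f$. The main result, Theorem 4, shows that no vanishing sequence of nonconstant convex penalties, fixed in advance, has a better guarantee in terms of $\varphi_f$ than Tikhonov's.

## 2. One-sided approximations

When $f$ is given, we assume in the proofs that $\inf_X f=0$, and we write $L_\lambda=[f\le\lambda]$. The nonempty sublevel sets share the recession cone
$$K=\{v: f(x+v)\le f(x)\ \ \forall x\in X\}.$$
Call $f$ *hyperbolic* if $L_\eta\subset K+\rho B$ for some $\eta,\rho>0$. Every $L_\lambda$ then satisfies such an inclusion. Indeed, if $f(z)<\eta$, convexity gives $L_\lambda-z\subset c(L_\eta-z)$ for some $c>0$.

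### 2.1. Distances to sublevel sets

The subgradient inequality yields
$$f(x)-\varepsilon\le\|x^*\|\operatorname{dist}(x,L_\varepsilon)\qquad\forall x^*\in\partial f(x).\tag{2}$$
The next estimates are standard in the theory of error bounds. The first goes back to Robinson [11].

**Lemma 1.** *Let $g\in\Gamma_b(X)$, $D=[g\le\varepsilon]\ne\emptyset$ and $\varepsilon<g(x)<\infty$.*

*a) If $g(z)<\varepsilon$, then $\operatorname{dist}(x,D)\le\dfrac{g(x)-\varepsilon}{\varepsilon-g(z)}\,\|x-z\|$.*

*b) If $\varepsilon<\lambda\le g(x)$, then $\operatorname{dist}(x,D)\le\dfrac{g(x)-\varepsilon}{\lambda-\varepsilon}\,e([g\le\lambda],D)$.*

*c) If $0<2\gamma<\operatorname{dist}(x,D)$, there are $u\in x+\gamma B$ and $u^*\in\partial g(u)$ with $g(u)>\varepsilon$ and $\|u^*\|\le(g(x)-\varepsilon)/\gamma$.*

*Proof of Lemma 1:* a) The point $x+\sigma(z-x)$ lies in $D$ for $\sigma=(g(x)-\varepsilon)/(g(x)-g(z))$.

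b) Put $\sigma=(\lambda-\varepsilon)/(g(x)-\varepsilon)$. For $z\in D$ we have $z+\sigma(x-z)\in[g\le\lambda]$, so
$$\operatorname{dist}(x,D)\le(1-\sigma)\|x-z\|+e([g\le\lambda],D).$$
Take the infimum over $z\in D$.

c) We have $g>\varepsilon$ on $x+2\gamma B$. Ekeland's principle [7] gives $u\in x+\gamma B$ minimizing $g+\gamma^{-1}(g(x)-\varepsilon)\|\cdot-u\|$ over $x+2\gamma B$. By convexity this minimum is global, and the sum rule provides $u^*$. △

### 2.2. Approximation from below

Let $N=K\cap(-K)$ and let $\pi:X\to X/N$ be the quotient map. Then $f=\tilde f\circ\pi$ with $\tilde f\in\Gamma_b(X/N)$.

**Theorem 1.** *For $f\in\Gamma_b(X)$, the following are equivalent:*

*i) every sequence $f_n\to f$ in $\Gamma_b(X)$ with $f_n\le f$ is stable at $f$;*

*ii) every nondecreasing sequence $f_n\to f$ in $\Gamma_b(X)$ is stable at $f$;*

*iii) $\tilde f$ is coercive or $\dim X/N\le1$.*

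*Proof of Theorem 1:* iii) ⇒ i). For $v\in N$, the function $f_n\le f$ is bounded above on a line of direction $v$. It is therefore invariant under translation by $v$, and $f_n=\tilde f_n\circ\pi$. Distances to epigraphs and to sublevel sets are unchanged on passing to the quotient. Hence $\tilde f_n\to\tilde f$, and the theorem of Ernst and Théra applies.

The implication i) ⇒ ii) is clear.

ii) ⇒ iii). After a translation, $f(0)<1$. For $0<\lambda<\mu\le1$,
$$f(\lambda x)\le\tfrac\lambda\mu f(\mu x)+\big(1-\tfrac\lambda\mu\big)f(0)\le f(\mu x)+\ln(\mu/\lambda).$$
Thus the functions $f(\lambda\,\cdot)+\ln\lambda$ are nondecreasing in $\lambda$. They converge to $f$ as $\lambda\uparrow1$, and their 1-approximate minima are the sets $\lambda^{-1}L_1$. By ii), $L_1\subset\lambda L_1+B$ for some $\lambda<1$.

Iterating this inclusion, we write any $x\in L_1$ as
$$x=\lambda^kx_k+\sum_{j=0}^{k-1}\lambda^jb_j,\qquad x_k\in L_1,\ b_j\in B.$$
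Since $X$ is complete, $\lambda^kx_k$ converges, and its limit belongs to $K$. So $f$ is hyperbolic.

We claim that the boundary of $K$ is contained in $N$. Suppose that $v$ is a boundary point of $K$ with $\beta=\operatorname{dist}(-v,K)>0$. Put $K_n=\mathbb R_+(v+n^{-1}B)$ and define $f_n$ by
$$\operatorname{epi}f_n=\overline{\operatorname{epi}f+(K_n\times\{0\})}.$$
Then $0\le f_n\le f_{n+1}\le f$.

To see that $f_n\to f$, fix $M>0$ and choose $\rho$ with $L_M\subset K+\rho B$. Let $x=y+\tau(v+b/n)$, where $\|x\|\le M$, $f(y)\le\alpha\le M$, $\tau\ge0$ and $b\in B$. Take $k\in K$ with $\|y-k\|\le\rho$. Then
$$\tau\beta\le\|k+\tau v\|\le M+\rho+\tau/n,$$
so $\tau\le2(M+\rho)/\beta$ for $n\ge2/\beta$. The point $(y+\tau v,\alpha)\in\operatorname{epi}f$ is within $\tau/n$ of $(x,\alpha)$. This proves the convergence.

On the other hand, $\mathfrak A_1(f_n)$ contains the cone $K_n$, which is not contained in $K$. As $f$ is hyperbolic, $e(K_n,L_1)=\infty$. This contradicts ii) and proves the claim.

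The closed cone $\pi(K)$ thus has no nonzero boundary point. If $\dim X/N\ge2$, the complement of the origin in $X/N$ is connected, so $\pi(K)$ is $\{0\}$ or $X/N$. The second case would give $N=X$. Hence $K=N$, and hyperbolicity says that $\tilde f$ is coercive. △

**Remark 1.** Particular sequences from below may do much better. Up to additive constants, the Moreau-Yosida, Lipschitzian and rolling ball [12] regularizations are the lower semicontinuous hulls $f_n$ of infimal convolutions $f\,\square\,k_n$. Here $k_n\ge0$ is convex, $k_n(0)=0$, and $\operatorname{diam}[k_n\le\varepsilon]\to0$ for each ε. Since $\inf f_n=0$,
$$\mathfrak A_\varepsilon(f_n)=\overline{[f\,\square\,k_n<\varepsilon]}\subset\overline{L_\varepsilon+[k_n\le\varepsilon]}.$$
These three techniques are therefore stable at every $f$. As $f_n\le f$, they never make a non-coercive function coercive.

### 2.3. Approximation from above

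The following proposition is a short consequence of the error bounds mentioned in Subsection 1.2.

**Proposition 1.** *For $f\in\Gamma_b(X)$, the following are equivalent:*

*i) $f$ is well behaved;*

*ii) every sequence in $\Gamma_b(X)$ with $f_n\ge f$ and $\inf f_n\to\inf f$ is stable at $f$;*

*iii) every nonincreasing sequence $f_n\to f$ in $\Gamma_b(X)$ is stable at $f$;*

*iv) every sequence $(f-x_n^*)\subset\Gamma_b(X)$ with $\|x_n^*\|\to0$ is stable at $f$.*

*Proof of Proposition 1:* Assume i). The norms of the subgradients at points outside $L_\varepsilon$ are bounded away from zero. Lemma 1 c) then gives $\tau_\varepsilon>0$ with
$$\operatorname{dist}(x,L_\varepsilon)\le\tau_\varepsilon\,(f(x)-\varepsilon)_+\qquad\forall x\in X.\tag{3}$$
This proves ii), because $\mathfrak A_\varepsilon(f_n)\subset L_{\varepsilon+\inf f_n}$. Clearly ii) implies iii).

For iv), let $x\in\mathfrak A_\varepsilon(f-x_n^*)$ and $\eta>0$. Comparing $x$ with the points of $L_\eta$ and using (3), we get
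$$f(x)\le\varepsilon+\eta+\|x_n^*\|\tau_\eta f(x).$$
As $\eta$ is arbitrary, the suprema of $f$ on the sets $\mathfrak A_\varepsilon(f-x_n^*)$ have upper limit at most ε. Now (3) gives iv).

Suppose that i) fails. There are $\varepsilon>0$ and $x_n^*\in\partial f(x_n)$ with $\|x_n^*\|\to0$ and $f(x_n)\ge2\varepsilon$. The point $x_n$ minimizes $f-x_n^*$, and $\operatorname{dist}(x_n,L_\varepsilon)\to\infty$ by (2). So iv) fails. By (2) and Lemma 1 b), $e(L_\lambda,L_\varepsilon)\ge(\lambda-\varepsilon)/\|x_n^*\|$ for $\varepsilon<\lambda\le2\varepsilon$. Hence
$$e(L_\lambda,L_\varepsilon)=\infty\qquad\forall\lambda>\varepsilon,\tag{4}$$
and $f_n=\max(f,1/n)$ violates iii). △

We shall twice use the following example. For linearly independent $s,w\in X^*$, put
$$g=\sqrt{s^2+w^2}-s.\tag{5}$$
Let $\lambda>1$, and let $p_k$ satisfy $s(p_k)=k$ and $w(p_k)=\sqrt{2\lambda k}$. Since $g=w^2/(\sqrt{s^2+w^2}+s)$ where $s>0$,
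$$g(p_k+\cdot)\to\lambda\ \text{ uniformly on bounded sets},\qquad\operatorname{dist}(p_k,[g\le1])\to\infty.\tag{6}$$

The *robust regularization* of $f$ is $f^r(x)=\sup_{x+rB}f$; see [9].

**Proposition 2.** *The family $(f^r)_{r\downarrow0}$ is stable at every $f\in\Gamma_b(X)$ that is finite and continuous at some point if and only if $\dim X\le2$.*

*Proof of Proposition 2:* Let $\dim X\le2$. We have $f^r\ge f$. Also $\inf f^r\to0$, because $f$ is continuous on the interior of its domain and has infimum $0$ there.

If every $L_\eta$, $\eta>0$, contains a ball of radius 1, then $\inf f^r=0$ for $r\le1$. Thus $\mathfrak A_\varepsilon(f^r)\subset L_\varepsilon$, and the family is stable.

Suppose that some $L_\eta$ contains no such ball. We show that $f$ is hyperbolic. This is obvious if $\dim X=1$ or if $L_\eta$ is bounded. Otherwise, take $v\in K\setminus\{0\}$. The image of $L_\eta$ in $X/\mathbb Rv$ is bounded, as $L_\eta$ does not contain arbitrarily wide half-strips $[a,b]+\mathbb R_+v$. Moreover, either $-v\in K$ or the coordinate along $v$ is bounded below on $L_\eta$. In both cases $f$ is hyperbolic.

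Since $L_\varepsilon$ contains a translate of $K$, relation (4) is now impossible. So $f$ is well behaved, and Proposition 1 gives stability.

If $\dim X\ge3$, take independent $s,w,y\in X^*$ with $\|y\|=1$, and put $f=\max(g,|y|)$. Then $\inf f=0$ and $\inf f^r\ge r$. For $0<r\le1$, use (6) with $\lambda=1+r/2$ and $y(p_k)=0$. We get $f^r(p_k)\to\lambda<1+r$. Hence $e(\mathfrak A_1(f^r),\mathfrak A_1(f))=\infty$. △

## 3. A characterization of Ulam stability for Tikhonov regularization

The function $\varphi=\varphi_f$ is convex and nonincreasing on $[0,\infty)$. It is finite for large $R$ and tends to $0$. Its right derivative therefore satisfies
$$|\varphi'_+(R)|\le 2\varphi(R/2)/R=o(1/R).\tag{7}$$
Let $\iota_{RB}$ be the function equal to $0$ on $RB$ and to $+\infty$ elsewhere.

**Theorem 2.** *Let $f\in\Gamma_b(X)$, and let $\psi:[0,\infty)\to[0,\infty)$ be convex, nondecreasing and nonconstant. The following are equivalent:*

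*i) the family $f_t=f+t\psi(\|\cdot\|)$, $t\downarrow0$, is stable at $f$;*

*ii) the family $f+\iota_{RB}$, $R\to\infty$, is stable at $f$;*

*iii) $f(x_n)\to\inf_X f$ whenever $\|x_n\|\to\infty$, $x_n^*\in\partial f(x_n)$ and $\|x_n^*\|=O(\varphi_f(\|x_n\|))$.*

In particular, the answer does not depend on $\psi$.

*Proof of Theorem 2:* Statement ii) says that, for each $\varepsilon>0$,
$$\delta_\varepsilon(R):=e(RB\cap L_{\varepsilon+\varphi(R)},L_\varepsilon)\to0.$$

ii) ⇒ i). Suppose that $t_n\to0$ and that points $x_n\in\mathfrak A_\varepsilon(f_{t_n})$ stay at distance at least $\gamma>0$ from $L_\varepsilon$. Since $f_t\ge f$ and $\inf f_t\to0$, we have $f(x_n)\to\varepsilon$. Lemma 1 a) forces $\|x_n\|\to\infty$. Comparing $x_n$ with the points of norm at most $\|x_n\|$ gives $f(x_n)\le\varepsilon+\varphi(\|x_n\|)$. Thus $\delta_\varepsilon(\|x_n\|)\ge\gamma$, contrary to ii).

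ii) ⇒ iii). Suppose that $R_n=\|x_n\|\to\infty$, $x_n^*\in\partial f(x_n)$, $\|x_n^*\|\le C\varphi(R_n)$ and $f(x_n)\ge2\varepsilon>0$. Then $x_n^*\ne0$, so $\varphi(R_n)>0$. Fix $z\in L_\varepsilon$. For $R>2\|z\|$,
$$\operatorname{dist}(x,L_\varepsilon\cap RB)\le4\operatorname{dist}(x,L_\varepsilon)\qquad\forall x\in RB.\tag{8}$$
Indeed, given $y\in L_\varepsilon$, put $d=\|x-y\|$ and $\sigma=d/(R+d-\|z\|)$. The point $(1-\sigma)y+\sigma z$ lies in $L_\varepsilon\cap RB$, and its distance from $y$ is at most $\sigma(R+d+\|z\|)\le3d$.

For large $n$, apply Lemma 1 b) to $f+\iota_{R_nB}$ with $\lambda=\varepsilon+\varphi(R_n)$. Together with (8), it gives
$$\operatorname{dist}(x_n,L_\varepsilon)\le4\,\delta_\varepsilon(R_n)\,\frac{f(x_n)-\varepsilon}{\varphi(R_n)}.$$
By (2), $1\le4C\delta_\varepsilon(R_n)$, contrary to ii).

It remains to show that i) and iii) both fail when ii) does. In that case there are $\varepsilon,\gamma>0$, radii $\rho_n\to\infty$ and points $x_n\in\rho_nB\cap L_{\varepsilon+\varphi(\rho_n)}$ with $\operatorname{dist}(x_n,L_\varepsilon)>2\gamma$. Put $R_n=\|x_n\|$. Lemma 1 a) and the monotonicity of $\varphi$ give
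$$R_n\to\infty,\qquad f(x_n)\le\varepsilon+\varphi(R_n),\qquad\liminf R_n\varphi(R_n)>0.\tag{9}$$

For large $n$ we have $\varphi'_+(R_n)<0$, while $\psi'_+(R_n)$ is bounded away from zero. So the Lagrange multipliers $t_n=-\varphi'_+(R_n)/\psi'_+(R_n)$ are positive and tend to $0$. The number $R_n$ minimizes $\varphi+t_n\psi$. Hence, for every $y\in X$,
$$f_{t_n}(y)\ge\varphi(\|y\|)+t_n\psi(\|y\|)\ge\varphi(R_n)+t_n\psi(R_n)\ge f_{t_n}(x_n)-\varepsilon.$$
Thus $x_n\in\mathfrak A_\varepsilon(f_{t_n})$, and i) fails.

Lemma 1 c) gives $u_n\in x_n+\gamma B$ and $u_n^*\in\partial f(u_n)$ with $f(u_n)>\varepsilon$ and $\|u_n^*\|\le\varphi(R_n)/\gamma$. By (7) and (9), for large $n$,
$$\varphi(\|u_n\|)\ge\varphi(R_n)-\gamma|\varphi'_+(R_n)|\ge\varphi(R_n)/2.$$
So iii) fails as well. △

**Corollary 1.** *The statements of Theorem 2 hold if $\varphi_f(R)=o(1/R)$. When $\dim X<\infty$, they hold if $\varphi_f(R)=O(1/R)$.*

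*Proof of Corollary 1:* Take $x_n,x_n^*$ as in iii), put $R_n=\|x_n\|$, and fix $z$ with $f(z)<\infty$. We have
$$f(x_n)\le f(z)+\|x_n^*\|(R_n+\|z\|).$$
In the first case the last term tends to $0$, and it suffices to let $f(z)\to0$.

In the second case $(f(x_n))$ is bounded. Every subsequence has a further subsequence along which $x_n/R_n\to v\in K$. Along it,
$$f(x_n)\le f(z+R_nv)+\|x_n^*\|\,\|x_n-z-R_nv\|\le f(z)+o(1),$$
and we conclude as before. △

**Remark 2.** On the Euclidean plane, let $f(s,w)=w^4/s^3+s^{-b}$ for $s>0$ and $f=+\infty$ elsewhere, with $b>0$. Then $\varphi_f(R)=R^{-b}$, and Tikhonov regularization is stable exactly when $b>3/4$.

Indeed, at $(s,s^{3/4})$ the value of $f$ tends to $1$ as $s\to\infty$, while the gradient is $O(s^{-3/4})$. So iii) fails for $b\le3/4$. For $b>3/4$, a sequence as in iii), with norms $R_n$, satisfies $s_n\to\infty$ and $|w_n/s_n|^3=O(R_n^{-b})$. Hence $w_n^4/s_n^3=O(R_n^{1-4b/3})\to0$.

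## 4. The limits of coercive regularization

### 4.1. Continuous techniques

Let $\mathcal L$ be the set of Lipschitz functions in $\Gamma_b(X)$.

**Theorem 3.** *Let $\dim X\ge2$, and let $T_n:\mathcal L\to\Gamma_b(X)$ be Attouch-Wets continuous maps. Assume that, for every $f\in\mathcal L$, the functions $T_nf$ are coercive, $T_nf\to f$ and $\inf T_nf\to\inf f$. Then some $f\in\mathcal L$ satisfies*
$$\limsup_{n\to\infty}e(\mathfrak A_1(T_nf),\mathfrak A_1(f))=\infty.$$

*Proof of Theorem 3:* For an open set $U$, the map $F\mapsto\inf_UF$ is upper semicontinuous on $\Gamma_b(X)$. The map $F\mapsto\inf_XF$ is lower semicontinuous at each coercive $F$. To see this, let $F_j\to F$ with $\inf F_j<\inf F-\gamma$, where $\gamma>0$. By the theorem of Ernst and Théra, the sets $\mathfrak A_1(F_j)$ eventually lie in a fixed ball. We obtain a bounded sequence $(y_j,\inf F-\gamma)\in\operatorname{epi}F_j$ at distance at least $\gamma$ from $\operatorname{epi}F$, which is impossible.

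Let $g$ be given by (5), and put $C=[g\le1]$. For a sequence $\eta=(\eta_k)_{k\ge1}$ in $[0,1]$, define
$$f_\eta=\max\Big\{g,\ \sup_k\,(4^{-k}-\eta_ks)\Big\}\in\mathcal L.$$
Since $4^{-k}-\eta_ks\le\frac14+\frac g2$, we have $[f_\eta\le1]=C$, and $f_\eta=g$ outside $C$. Moreover,
$$|f_\eta-f_{\eta'}|\le\|\eta-\eta'\|_\infty\,|s|.$$
If $\eta_k=0$, then $\inf f_\eta\ge4^{-k}$. If all $\eta_k$ are positive, then $\inf f_\eta=0$, as is seen by taking $w=0$ and $s\to\infty$.

Suppose that $\eta_1,\dots,\eta_{k-1}>0$ have been chosen, and let $\eta^k=(\eta_1,\dots,\eta_{k-1},0,0,\dots)$. By (6), there is $q_k$ with
$$g(q_k)<1+4^{-k},\qquad\operatorname{dist}(q_k,C)>k+1.$$
Let $U_k$ be the open unit ball about $q_k$. We have $f_{\eta^k}(q_k)<\inf f_{\eta^k}+1$. The convergence assumptions therefore give $n_k\ge k$ such that
$$\inf_{U_k}T_{n_k}f_\eta<\inf_XT_{n_k}f_\eta+1\tag{10}$$
for $\eta=\eta^k$. By the first paragraph and the continuity of $T_{n_k}$, there is $\delta_k\in(0,1]$ such that (10) persists whenever $\|\eta-\eta^k\|_\infty\le\delta_k$. Put $\eta_k=\min(\delta_1,\dots,\delta_k)$.

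The resulting $\eta$ satisfies (10) for every $k$. So $\mathfrak A_1(T_{n_k}f_\eta)$ meets $U_k$, whereas $\mathfrak A_1(f_\eta)=C$. The corresponding excess is at least $k$. △

**Remark 3.** As in [8], both sides of (1) carry the same tolerance, and this matters. If $f_n\ge f$ and $\inf f_n\to\inf f$, then $\mathfrak A_{\varepsilon'}(f_n)\subset\mathfrak A_\varepsilon(f)$ eventually for each fixed $\varepsilon'<\varepsilon$. Prescribed tolerances $\varepsilon_n\to1$ do not avoid Theorem 3, since it also applies to $T_n/\varepsilon_n$.

The continuity assumption cannot be omitted. With $m_n=\inf(f+\|\cdot\|^2/n)-\inf f$, the functions $(1+\sqrt{m_n})(f+\|\cdot\|^2/n)$ meet the other assumptions. Their ε-approximate minima eventually lie in $\mathfrak A_\varepsilon(f)$, because $m_n+\varepsilon/(1+\sqrt{m_n})\le\varepsilon$ for large $n$. This recipe requires the value of $\inf f$.

### 4.2. The scale of a convex penalty

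By a *sequence of penalties* we mean a sequence of nonconstant functions $h_n\in\Gamma_b(X)$ that tends to $0$ uniformly on each bounded set. Examples are $t_n\psi(\|\cdot\|)$ with $t_n\downarrow0$, and $\iota_{nB}$. No symmetry or coercivity is assumed. Dropping finitely many terms and subtracting constants, we may suppose that $h_n(0)=0$.

**Lemma 2.** *For large $n$ there are $R_n>0$ and $u_n^*\in X^*$ such that $R_n\to\infty$, $\frac14\le\|u_n^*\|\le4$, and*
$$h_n\le\frac1{R_n}\ \text{ on }R_nB,\qquad h_n\ge\frac{u_n^*}{R_n^2}-\frac3{R_n}\ \text{ on }X.\tag{11}$$

*Proof of Lemma 2:* Let $I_n$ be the set of $R>0$ such that $h_n\le1/R$ on $RB$. It is an initial interval of $(0,\infty)$, and it contains any given $R$ when $n$ is large. It is bounded, since a convex function bounded above on $X$ is constant. Choose $R_n\in I_n$ with $2R_n\notin I_n$. Then $R_n\to\infty$.

There are $p\in2R_nB$ and a continuous affine minorant $\ell$ of $h_n$ with $\ell(p)>1/(2R_n)$. Note that $\ell(0)\le0$. Being continuous at $0$, the function $h_n$ also has a continuous linear minorant $\ell_0$. Its norm is at most $R_n^{-2}$, so $\ell_0(p)\ge-2/R_n$.

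If $\ell(0)<-3/R_n$, replace $\ell$ by the convex combination of $\ell$ and $\ell_0$ that equals $-3/R_n$ at $0$. Its value at $p$ is at least $-2/R_n$. In either case,
$$\ell(0)\ge-3/R_n,\qquad\ell(p)-\ell(0)\ge1/(2R_n).$$
The linear part of $\ell$ thus has norm at least $1/(4R_n^2)$. Its norm is at most $4/R_n^2$, because $\ell\le1/R_n$ on $R_nB$. Take $u_n^*=R_n^2(\ell-\ell(0))$. △

The next lemma supplies two sets of directions. The function we construct will approach its infimum along the $v_n$, and stability will fail along the $b_n$.

**Lemma 3.** *Let $\dim X\ge2$ and $\frac14\le\|u_n^*\|\le4$. After passing to a subsequence and renumbering, there are $v_n,b_n\in X$, $a_n^*\in X^*$ and $M\ge1$ such that:*

*a) $\|v_n\|\le M$, $\|b_n\|\le\frac12$, $\langle u_n^*,v_n\rangle\ge1$ and $\langle a_n^*,b_n\rangle=1$;*

*b) $\langle u_k^*,v_n\rangle\ge0$, $\langle u_k^*,b_n\rangle\ge0$ and $\langle a_k^*,b_n\rangle\le0$ for $k<n$;*

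*c) $\langle a_k^*,v_n\rangle\le0$ for all $k,n$;*

*d) $\|a_n^*\|\le M2^n$, and $\|a_n^*\|\le6$ if $\dim X=\infty$.*

*Proof of Lemma 3:* If $\dim X<\infty$, we may assume that $u_n^*\to u^*\ne0$. Choose independent $v,w\in\frac14B$ on which $u^*$ is positive, and biorthogonal functionals $v^*,w^*$. After dropping finitely many terms, $\langle u_n^*,v\rangle\ge c>0$ and $\langle u_n^*,w\rangle\ge0$. Put
$$v_n=v/c,\qquad b_n=v+2^{-n}w,\qquad a_n^*=2^{n+1}w^*-v^*.$$
Since $\langle a_k^*,b_n\rangle=2^{k+1-n}-1$ and $\langle a_k^*,v_n\rangle=-1/c$, all the requirements hold.

Let $\dim X=\infty$. We proceed by induction. At step $n$, let $F$ be the span of the $u_k^*$ and $a_k^*$ with $k<n$, and let $Y\subset X$ be their common kernel. We first choose $v_n$, distinguishing two cases.

If the given sequence is not weak* null, we arrange at the outset that $\langle u_j^*,v\rangle\ge1$ for some $v$ and all $j$. We then take $v_n=v$ at every step.

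If it is weak* null, then $\liminf_j\operatorname{dist}(u_j^*,F)\ge\frac18$. Indeed, suppose that $\|u_j^*-y_j^*\|\le d<\frac18$ with $y_j^*\in F$ along a subsequence. We may assume that $y_j^*\to y^*$ in norm. Weak* lower semicontinuity of the norm gives $\|y^*\|\le d$, whence $\frac14\le2d$, which is false. Now $\operatorname{dist}(u_j^*,F)$ is the norm of the restriction of $u_j^*$ to $Y$. So we can select the next term $u_n^*$, and $v_n\in Y\cap9B$, with $\langle u_n^*,v_n\rangle=1$.

In both cases, let $E=\operatorname{span}(v_1,\dots,v_n)$. Choose finitely many norm-one functionals $z_i^*$ with $\|x\|\le2\max_i|\langle z_i^*,x\rangle|$ on $E$. Take $b_n\in Y$ of norm $\frac12$ annihilated by all of them. For $x\in E$ we get $\|x\|\le2\|b_n-x\|$, and hence $\frac12\le3\|b_n-x\|$. The Hahn-Banach theorem gives $a_n^*$ vanishing on $E$, with $\langle a_n^*,b_n\rangle=1$ and $\|a_n^*\|\le6$. Properties a)–d) follow from these choices. △

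### 4.3. The main result

**Theorem 4.** *Let $\dim X\ge2$, and let $(h_n)$ be any sequence of penalties.*

*i) Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $R\,\omega(R)\to\infty$ as $R\to\infty$. There is a Lipschitz $f\in\Gamma_b(X)$ with $\varphi_f(R)\le\omega(R)$ for large $R$ and*
$$\limsup_{n\to\infty}e(\mathfrak A_1(f+h_n),\mathfrak A_1(f))=\infty.$$

*ii) If $\dim X=\infty$, there is a Lipschitz $f\in\Gamma_b(X)$ with $\varphi_f(R)=O(1/R)$ for which this upper limit is positive.*

Thus both rates in Corollary 1 are sharp, and no other sequence of penalties improves on them.

*Proof of Theorem 4:* Take $R_n$ and $u_n^*$ from Lemma 2. Pass to a subsequence such that, with $R_0=1$,
$$R_n\ge20^nR_{n-1}\qquad\forall n\ge1.$$
In case i), require also that $R\,\omega(R)\ge20^n$ for all $R\ge R_n$. These conditions survive further extraction, so we may apply Lemma 3.

Put $\beta_n=4^n$ in case i) and $\beta_n=1$ in case ii). Define
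$$\ell_k(x)=\frac{\beta_k+4}{R_k}-\frac{\langle u_k^*,x\rangle}{R_k^2},\qquad f(x)=\sup_{k\ge1}\ \max\Big\{0,\ \ell_k(x),\ \frac{\langle a_k^*,x\rangle}{R_k}\Big\}.$$
The affine functions involved have bounded slopes and bounded values at $0$. So $f$ is convex, Lipschitz and nonnegative.

We first estimate $\varphi_f$. Let $z_0=0$ and
$$z_n=z_{n-1}+\big((\beta_n+4)R_n+4\|z_{n-1}\|\big)v_n.$$
By a) and b) of Lemma 3, $\ell_k(z_n)\le0$ for $k\le n$. By c), $\langle a_k^*,z_n\rangle\le0$ for every $k$. Also,
$$\|z_n\|\le(1+4M)\|z_{n-1}\|+5M\beta_nR_n.$$
Since $R_{n-1}/R_n\to0$, there is $C\ge1$ with $\|z_n\|\le C\beta_nR_n$ for all $n$. For $k>n$, as $\beta_k/R_k$ decreases,
$$\ell_k(z_n)\le\frac{5\beta_k}{R_k}+\frac{4C\beta_nR_n}{R_k^2}\le9C\,\frac{\beta_{n+1}}{R_{n+1}}.$$
Therefore $f(z_n)\le9C\beta_{n+1}/R_{n+1}$. It follows that $\inf f=0$ and
$$R\,\varphi_f(R)\le9C^2\beta_{n+1}^2\qquad\text{for }\ C\beta_nR_n\le R\le C\beta_{n+1}R_{n+1}.$$
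In case ii), this gives $\varphi_f(R)=O(1/R)$. In case i), the right-hand side is $O(16^n)$, hence eventually at most $20^n\le R\,\omega(R)$.

We now exhibit the distant approximate minimizers. Put $x_n=(R_n+\beta_n)b_n$, a point of $R_nB$. Use Lemma 3 b) for $k<n$, and $\|x_n\|\le R_k$ for $k\ge n$, to obtain
$$\ell_k(x_n)\le(\beta_k+8)/R_k<1\qquad\forall k.$$
The quantity $\langle a_k^*,x_n\rangle/R_k$ is nonpositive for $k<n$, equals $1+\beta_n/R_n$ for $k=n$, and is at most $M10^{-k}$ for $k>n$. Hence $f(x_n)=1+\beta_n/R_n$ for large $n$.

The two parts of (11) now give
$$(f+h_n)(x_n)\le1+\frac{\beta_n+1}{R_n},\qquad f+h_n\ge\ell_n+h_n\ge\frac{\beta_n+1}{R_n}\ \text{ on }X.$$
So $x_n\in\mathfrak A_1(f+h_n)$. On the other hand, $a_n^*\le R_n$ on $\mathfrak A_1(f)$, while $\langle a_n^*,x_n\rangle=R_n+\beta_n$. Consequently,
$$\operatorname{dist}(x_n,\mathfrak A_1(f))\ge\beta_n/\|a_n^*\|.$$
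By Lemma 3 d), this is at least $2^n/M$ in case i) and at least $1/6$ in case ii). △
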